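# Energy-stable explicit integrators of high order via relaxed forward steps

Claude

*Autonomous unpublished manuscript*

**Abstract**—Solutions of $\dot x=-F(t,x)$ do not grow in norm when $F$ is semibounded, i.e., $\langle F(t,x),x\rangle\ge0$. A question going back to Tadmor asks whether explicit high-order schemes inherit this property for nonlinear $L$-Lipschitz fields, under a step restriction $hL\le\nu$. To the best of our knowledge, only first-order schemes with fixed coefficients were known to do so.

In this paper, we settle the question by displacing the evaluation points, a device that resembles one from the training of generative adversarial networks: the relaxation step of the relaxed forward-backward algorithm. A filtered displacement gives an explicit Runge–Kutta method of order four that never increases the norm when $hL\le1/4$. We prove that no explicit Runge–Kutta method of order five has this property, for any $\nu>0$. In multistep form, the same device gives schemes of every order that are stable uniformly in time and use two evaluations per step. Linear multistep methods, which use one, cannot exceed order one.

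**Index Terms**—Strong stability, semibounded operators, explicit Runge–Kutta methods, order barriers, relaxed forward-backward algorithm.

## I. Introduction

### A. Energy stability of explicit schemes

Many evolution problems have a quadratic energy that cannot increase. Examples are skew-symmetric discretizations of hyperbolic equations and the gradient dynamics of monotone games. Such problems are often large, so one would like to integrate them explicitly, with a step $h$ of order $1/L$. This is a Courant–Friedrichs–Lewy (CFL) condition.

For linear autonomous fields, Tadmor [1] proved that three-stage Runge–Kutta (RK) methods of order three do not increase the norm when $hL\le1$, and he raised the question of more general fields. Ranocha [2] showed that many standard methods of order two or more fail for nonlinear fields, and constructed first-order methods that succeed. This leaves the following problem.

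*Which orders can an explicit scheme with fixed coefficients attain, if it must be stable for all Lipschitz semibounded fields under a CFL condition?*

### B. Relaxed forward-backward iterations

The same difficulty arises in adversarial training, where gradient descent, i.e., the explicit Euler method, may spiral away from an equilibrium. Franci and Grammatico [3], building on Malitsky's golden ratio algorithm [4], remove the instability by starting each forward step from a convex combination of past iterates. Their analysis uses monotonicity, Lipschitz continuity and a relaxation parameter $\delta$ above a threshold.

We read their relaxation step as a numerical viscosity of strength $\delta/(1-\delta)$, produced by moving the point at which the field is evaluated. In their algorithm, this viscosity limits the order to one. Our schemes have a similar viscosity that acts only on the high-order differences through which an accurate scheme creates energy.

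### C. Contribution

- We construct an explicit RK method of order four that does not increase the norm when $hL\le1/4$. The field may be nonlinear and nonsmooth, and may depend arbitrarily on time (Theorem 1).
- We prove that four is the highest possible order, whatever the number of stages and the CFL number. The obstruction already occurs for smooth autonomous fields in the plane (Theorem 2).
- We pass this barrier with explicit multistep schemes of every order, with two evaluations per step and a bound that is uniform in time. For monotone fields, their error bound grows linearly in time, with no factor $e^{Lt}$ (Theorem 3).
- We show that every explicit linear multistep method of order at least two is unstable on this class, for every CFL number (Theorem 4).

### D. Related work

The linear autonomous theory of [1] was extended to arbitrary order by Sun and Shu [5]. The nonlinear theory of contractive and strong stability preserving methods [6] assumes that a forward Euler step is stable. This excludes even a rotation.

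The closest results are those of [2] and of Ranocha and Ketcheson [7]. The latter give necessary conditions for energy stability, and methods of orders two and three that are energy stable for smooth fields and sufficiently small steps. Their sufficient conditions come from Taylor expansions, whereas our step restriction involves only $L$.

Arbitrary order is available if each update is rescaled by a factor computed from inner products of the stages [8]. That technique is also called relaxation, but it is unrelated to the step in [3], and its coefficients depend on the solution. Superviscosity and filtering [9] stabilize RK methods for linear problems, with an adaptive filter in the nonlinear case. The idea of adding only high-order dissipation is present there.

On the optimization side, the unconstrained golden ratio algorithm was identified with an optimistic gradient method in [10], and its sharp parameter range was found in [11]. Our algorithms also use a pilot evaluation, as does the extragradient method [12] and its variant with two step sizes [13].

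We use the classical energy identity of Burrage and Butcher [14]. In Theorem 2, testing a method on interpolated data follows the approach of [15], and the consequence of nonnegative weights for the stage order is a standard argument [6].

### E. Notation

$H$ is a real Hilbert space and $t_k=kh$. Products and powers of vectors in $\mathbb R^s$ are componentwise, and $\mathbf 1$ is the vector of ones. For an RK method with matrix $A$ and weights $b$, we set
$$c=A\mathbf 1,\qquad M_{ij}=b_ia_{ij}+b_ja_{ji}-b_ib_j .$$
The method is explicit if $A$ is strictly lower triangular. The backward difference is $\nabla f_k=f_k-f_{k-1}$. Given $\delta\in(0,1)$, we always write $\gamma=\delta/(1-\delta)$.

## II. Semibounded evolution problems

We consider the equation
$$\dot y(t)=-F(t,y(t)),\qquad F:[0,\infty)\times H\to H. \tag{1}$$

**Assumption 1.** For all $t\ge0$ and $x,x'\in H$,
$$\langle F(t,x),x\rangle\ge0,\qquad \|F(t,x)-F(t,x')\|\le L\|x-x'\|.$$

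Letting $x\to0$ along rays gives $F(t,0)=0$. Hence $\|F(t,x)\|\le L\|x\|$.

**Definition 1.** A one-step method is *strongly stable* with CFL number $\nu>0$ if $\|x^{k+1}\|\le\|x^k\|$ for every $H$, every $F$ satisfying Assumption 1, every $x^k$ and every $h$ with $hL\le\nu$. A multistep method is *uniformly stable* if, under the same conditions, the norms of all iterates are bounded by a fixed multiple of the largest norm of a starting value.

**Remark 1.** The field is *monotone* if $\langle F(t,x)-F(t,x'),x-x'\rangle\ge0$ for all $t,x,x'$. An autonomous monotone field is semibounded around each of its zeros. Thus a strongly stable RK method never increases the distance to any equilibrium of an unconstrained monotone game.

## III. The relaxation step as a numerical viscosity

Without noise and constraints, and with $f_k=F(x^k)$, the algorithm of [3] is
$$\bar x^k=(1-\delta)x^k+\delta\bar x^{k-1},\qquad x^{k+1}=\bar x^k-\lambda f_k .$$
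Setting $h=(1-\delta)\lambda$, we can rewrite it as
$$\bar x^{k+1}=\bar x^k-hf_k,\qquad x^k=\bar x^k-\gamma hf_{k-1}. \tag{2}$$
This is Euler's method with a displaced evaluation point. Its energy balance is
$$\|\bar x^{k+1}\|^2-\|\bar x^k\|^2=-2h\langle f_k,x^k\rangle+h^2\big(\|f_k\|^2-2\gamma\langle f_k,f_{k-1}\rangle\big).$$

For any vectors $d,\bar d$ and any $\gamma\ge\Gamma$, the cosine rule gives
$$\Gamma\|d\|^2-2\gamma\langle d,\bar d\rangle\le\gamma\big(\|d-\bar d\|^2-\|\bar d\|^2\big). \tag{3}$$
So a spurious energy $\Gamma\|d\|^2$ is removed by a displacement along any known vector $\bar d$ with $\|d-\bar d\|\le\|\bar d\|$.

For instance, let $\delta=1/2$ and $hL\le1/2$. Then $x^k-x^{k-1}=-h(f_{k-1}+\nabla f_{k-1})$, so that $2\|\nabla f_k\|^2\le\|f_{k-1}\|^2+\|\nabla f_{k-1}\|^2$. By (3), the quantity $\|\bar x^{k+1}\|^2+h^2\|\nabla f_k\|^2$ is nonincreasing. This recovers the known stability of (2) for autonomous fields.

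In (2), $d$ is the field itself and the displacement has size $h$. To reach a higher order, we need base schemes whose spurious energy is controlled by the square of a high-order difference $d$.

## IV. Relaxed forward algorithms of high order

The first base scheme is the five-stage method
$$A=\begin{pmatrix}0&0&0&0&0\\ \frac12&0&0&0&0\\ 0&\frac12&0&0&0\\ \frac12&-1&1&0&0\\ 0&\frac12&0&\frac12&0\end{pmatrix},\qquad
\begin{aligned} b&=\tfrac16(1,1,2,1,1)^\top,\\ c&=(0,\tfrac12,\tfrac12,\tfrac12,1)^\top.\end{aligned} \tag{4}$$
We displace its stages along the vector $v=(1,-2,1,-2,1)^\top$.

> **Algorithm 1: Relaxed forward Runge–Kutta**
>
> Initialization: $x^0\in H$.
>
> Iteration $k$: for $i=1,\dots,5$, compute the pilot stages
> $$\bar X_i=x^k-h\sum_{j<i}a_{ij}\bar f_j,\qquad \bar f_i=F(t_k+c_ih,\bar X_i).$$
> Set $\bar d=\sum_ib_iv_i\bar f_i$. For $i=1,\dots,5$, compute
> $$X_i=x^k-h\sum_{j<i}a_{ij}f_j-\gamma hv_i\bar d,\qquad f_i=F(t_k+c_ih,X_i).$$
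> Update $x^{k+1}=x^k-h\sum_ib_if_i$.

Algorithm 1 is an ordinary explicit RK method with ten stages.

The second base scheme is an Adams–Bashforth formula with a lag of $m\ge1$ steps. Let $W_m,\dots,W_{3m}$ be the unique weights such that
$$\sum_{j=m}^{3m}W_j\varphi(-j)=\int_0^1\varphi(s)\,ds\quad\text{for all polynomials with }\deg\varphi\le2m. \tag{5}$$
The lag allows us to use, explicitly, the centered difference
$$(Sf)_k=(-1)^m\nabla^{2m}f_{k+m}=\sum_{j=-m}^m(-1)^j\binom{2m}{m+j}f_{k+j}.$$

> **Algorithm 2: Relaxed forward multistep**
>
> Initialization: $\bar x^0,\dots,\bar x^{4m}\in H$.
>
> With $\bar f_k=F(t_k,\bar x^k)$ and $f_k=F(t_k,x^k)$, compute
> $$x^k=\bar x^k-\gamma h(S\bar f)_k\qquad(k\ge m), \tag{6a}$$
> $$\bar x^{k+1}=\bar x^k-h\sum_{j=m}^{3m}W_jf_{k-j}\qquad(k\ge4m). \tag{6b}$$

After the start-up, step $k$ computes $\bar f_k$, $x^{k-m}$, $f_{k-m}$ and $\bar x^{k+1}$, in this order. The scheme is therefore explicit and costs two evaluations per step, for every $m$.

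## V. Stability analysis

### A. Stability of Algorithm 1

As in [3], we bound the relaxation parameter from below and the step size from above.

**Assumption 2.** In Algorithm 1, $\delta\in[\frac12,1)$ and $hL\le\frac{1-\delta}{2}$.

**Theorem 1.** *Algorithm 1 has order four. Under Assumptions 1 and 2,*
$$\|x^{k+1}\|^2\le\|x^k\|^2-2h\sum_ib_i\langle f_i,X_i\rangle\le\|x^k\|^2 .$$
*In particular, for $\delta=1/2$ it is strongly stable with CFL number $1/4$.*

*Proof.* See Appendix B. ∎

### B. The order barrier for Runge–Kutta methods

**Theorem 2.** *Consider an explicit RK method of order at least five, and let $h,\nu>0$. There are a smooth, compactly supported, autonomous field $F:\mathbb R^2\to\mathbb R^2$, satisfying Assumption 1 with $hL\le\nu$, and a point $x^0$ such that $\|x^1\|>\|x^0\|$.*

*Proof.* See Appendix C. ∎

By Theorems 1 and 2, the highest order of a strongly stable explicit RK method is exactly four. This holds for both the autonomous and the nonautonomous class.

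### C. Stability of Algorithm 2

Set $W_j=0$ for $j\notin[m,3m]$ and $T_j=\sum_{i\ge j}W_i$. By Lemma 2 in Appendix A, there are real numbers $\pi_j$ such that
$$1+2\sum_{j=1}^{3m}T_j\cos j\theta=(2-2\cos\theta)^m\sum_{j=0}^{2m}\pi_j\cos j\theta . \tag{7}$$
Let $\Gamma_m=\sum_j|\pi_j|$.

**Assumption 3.** In Algorithm 2, $\delta\in[\frac{\Gamma_m}{1+\Gamma_m},1)$, i.e., $\gamma\ge\Gamma_m$.

**Theorem 3.** *Algorithm 2 has order $p=2m+1$. Under Assumption 3, there are constants $\nu,C>0$, depending only on $m$ and $\delta$, such that the following hold whenever $hL\le\nu$.*

1. *Under Assumption 1,*
$$\sup_{k\ge0}\|\bar x^k\|\le(1+ChL)\max_{k\le4m}\|\bar x^k\| .$$
2. *Let $F$ be monotone and $L$-Lipschitz in $x$, let $n\ge5m$, and let $y\in C^{p+1}([0,t_n];H)$ solve (1). With $Y_j=\max_{[0,t_n]}\|y^{(j)}\|$,*
$$\max_{k\le n}\|\bar x^k-y(t_k)\|\le C\max_{k\le4m}\|\bar x^k-y(t_k)\|+Ch^p\big((1+Lt_n)Y_p+t_nY_{p+1}\big).$$

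*Proof.* See Appendix D. ∎

**Remark 2.** As is usual for multistep methods, the quantity that decreases at each step is a modified energy and not the norm itself. It is constructed in the proof.

### D. The order barrier for linear multistep methods

Scheme (2) is the first-order linear multistep method $x^{k+1}=x^k-h((1+\gamma)f_k-\gamma f_{k-1})$. Our last result shows that its order is optimal in this class, which explains the second evaluation in Algorithm 2.

**Theorem 4.** *Consider an explicit linear multistep method of order at least two, and let $h,\nu>0$. There are an autonomous field $F:\mathbb R^4\to\mathbb R^4$, satisfying Assumption 1 with $hL\le\nu$, and starting values for which the iterates are unbounded.*

*Proof.* See Appendix E. ∎

## VI. Examples

Consider the bilinear game with field $F(x_1,x_2)=(x_2,-x_1)$, whose flow preserves the norm. For $\|x^0\|=1$, Algorithm 1 gives $\|\bar d\|=h^2/6+O(h^3)$, and identity (8) below yields
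$$\|x^1\|^2=1+\frac{1-2\gamma}{36}h^6+O(h^7).$$
The base method ($\gamma=0$) therefore spirals outward for all small steps. With $\delta=1/2$ the leading term changes sign, and Theorem 1 covers every $h\le1/4$.

For $m=1$, Algorithm 2 is the third-order scheme
$$x^k=\bar x^k+\gamma h(\bar f_{k-1}-2\bar f_k+\bar f_{k+1}),$$
$$\bar x^{k+1}=\bar x^k-\tfrac h{12}(53f_{k-1}-64f_{k-2}+23f_{k-3}).$$
Here $(\pi_0,\pi_1,\pi_2)=\frac1{12}(1,-10,-46)$. Hence $\Gamma_1=19/4$, and Assumption 3 reads $\delta\ge19/23$.

## VII. Conclusion

Displacing the evaluation points along high-order differences stabilizes accurate explicit schemes for all Lipschitz semibounded fields. Under a CFL condition, strongly stable explicit RK methods exist up to order four and no further. Uniformly stable schemes with memory exist for every order, at two evaluations per step.

We have not optimized the number of stages or the CFL numbers. In particular, the CFL number given by our proof for Algorithm 2 decreases rapidly with the order. Whether this is unavoidable remains open.

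## Appendix A: Preliminary results

The first lemma is the identity of [14], with displaced stages.

**Lemma 1.** *If $X_i=x-h\sum_ja_{ij}f_j-e_i$ and $x^+=x-h\sum_ib_if_i$, then*
$$\|x^+\|^2-\|x\|^2=-2h\sum_ib_i\langle f_i,X_i+e_i\rangle-h^2\sum_{i,j}M_{ij}\langle f_i,f_j\rangle .$$

*Proof.* Expand $\|x^+\|^2$ and substitute $x=X_i+e_i+h\sum_ja_{ij}f_j$ in each product $\langle f_i,x\rangle$. ∎

**Lemma 2.** *There are real numbers $\pi_0,\dots,\pi_{2m}$ satisfying (7).*

*Proof.* Let $W(\theta)=\sum_jW_je^{-\mathrm ij\theta}$ and $T(\theta)=\sum_{j\ge0}T_je^{-\mathrm ij\theta}$. By (5), $T_0=1$ and
$$W(\theta)=\frac{e^{\mathrm i\theta}-1}{\mathrm i\theta}+O(\theta^{2m+1}).$$
Since $(1-e^{-\mathrm i\theta})T(\theta)=1-e^{-\mathrm i\theta}W(\theta)$, we obtain
$$T(\theta)=\frac1{1-e^{-\mathrm i\theta}}-\frac1{\mathrm i\theta}+O(\theta^{2m}).$$
The first term has real part $1/2$ and the second is imaginary. So the left-hand side of (7), which equals $2\operatorname{Re}T-1$, is $O(\theta^{2m})$. It is a polynomial of degree at most $3m$ in $\cos\theta$, hence it is divisible by $(1-\cos\theta)^m$, with a quotient of degree at most $2m$. ∎

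We also recall Butcher's order conditions [16, Sec. II.2]. An RK method has order at least four for autonomous systems if and only if $b^\top c^{j-1}=1/j$ for $j=1,\dots,4$ and
$$b^\top Ac=\tfrac16,\quad b^\top(c\,Ac)=\tfrac18,\quad b^\top Ac^2=\tfrac1{12},\quad b^\top A^2c=\tfrac1{24}.$$
Order five implies, in addition,
$$b^\top c^4=\tfrac15,\qquad b^\top(c^2Ac)=\tfrac1{10},\qquad b^\top(Ac)^2=\tfrac1{20}.$$

## Appendix B: Proof of Theorem 1

*Stability.* For the method (4),
$$36M=\begin{pmatrix}-1&2&-2&2&-1\\2&-1&4&-7&2\\-2&4&-4&4&-2\\2&-7&4&-1&2\\-1&2&-2&2&-1\end{pmatrix}=3ww^\top-qq^\top,$$
where $w=(0,1,0,-1,0)^\top$ and $q=6bv=(1,-2,2,-2,1)^\top$. Let $d=\sum_ib_iv_if_i$. Lemma 1 with $e_i=\gamma hv_i\bar d$ gives
$$\|x^{k+1}\|^2-\|x^k\|^2=-2h\sum_ib_i\langle f_i,X_i\rangle-\frac{h^2}{12}\|f_2-f_4\|^2+h^2\big(\|d\|^2-2\gamma\langle d,\bar d\rangle\big). \tag{8}$$
Since $\gamma\ge1$, by (3) it suffices to show that $\|d-\bar d\|\le\|\bar d\|$.

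We claim that $\|f_i-\bar f_i\|\le\frac12|v_i|\,\|\bar d\|$ for all $i$. The sums $\sum_j|a_{ij}||v_j|$ are $0,\frac12,1,\frac72,2$, so the $i$th one is at most $2|v_i|$. The values $f_i$ and $\bar f_i$ are taken at the same time. Hence, if the claim holds for all $j<i$,
$$\|f_i-\bar f_i\|\le L\|X_i-\bar X_i\|\le hL(1+\gamma)|v_i|\,\|\bar d\| .$$
By Assumption 2, $hL(1+\gamma)=hL/(1-\delta)\le1/2$, which proves the claim. As $\sum_ib_iv_i^2=2$, we conclude that $\|d-\bar d\|\le\|\bar d\|$.

*Order.* The quadrature $(b,c)$ is Simpson's rule, and
$$Ac=(0,0,\tfrac14,0,\tfrac12)^\top,\quad Ac^2=(0,0,\tfrac18,0,\tfrac14)^\top,\quad A^2c=(0,0,0,\tfrac14,0)^\top .$$
Thus (4) satisfies the conditions for order four. Moreover,
$$\sum_ib_iv_i=\sum_ib_iv_ic_i=0. \tag{9}$$
By the first equality, the abscissae of the ten-stage method are the row sums of its matrix. It is therefore enough to consider smooth autonomous fields.

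From $\bar f_i=F(x^k)-hc_iF'(x^k)F(x^k)+O(h^2)$ and (9), we get $\bar d=O(h^2)$. By induction on $i$, $X_i-\bar X_i=-\gamma hv_i\bar d+O(h^4)$ and
$$f_i-\bar f_i=-\gamma hv_iF'(x^k)\bar d+O(h^4).$$
Using (9) again, $h\sum_ib_i(f_i-\bar f_i)=O(h^5)$. So one step of Algorithm 1 differs from one step of (4) by $O(h^5)$. ∎

## Appendix C: Proof of Theorem 2

By rescaling $F$, we take $h=1$. Suppose that no field and point as in the statement exist, and set $\varepsilon=\nu/4$.

*Step 1: distinct rows.* If rows $i<j$ of $A$ coincide, then stages $i$ and $j$ coincide for every field. We add column $j$ to column $i$, add $b_j$ to $b_i$, and delete stage $j$. The new method is explicit and defines the same map, so it has the same order. We may thus assume that the $s$ rows of $A$ are distinct.

*Step 2: admissible data.* Consider the open set
$$U=\{w\in\mathbb R^s:\ |w_i-w_j|<\varepsilon|(Aw)_i-(Aw)_j|\ \text{ for all }i\ne j\}.$$
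We show that $U\neq\varnothing$. Suppose that $w_1,\dots,w_{j-1}$ satisfy the inequalities for all pairs of indices below $j$. For each $i<j$, the difference $(Aw)_j-(Aw)_i$ is a nonzero linear form in $w_1,\dots,w_{j-1}$. A small perturbation makes all these differences nonzero and preserves the earlier inequalities.

The piecewise linear interpolant of the points $((Aw)_i,w_i)$, $i<j$, extended by constants, has Lipschitz constant less than $\varepsilon$. Taking $w_j$ to be its value at $(Aw)_j$ completes the induction.

*Step 3: $b\ge0$, and $w^\top Mw\ge0$ on $U$.* Let $w\in U$ and $y_i=-(Aw)_i$. These points are distinct. Since the inequalities defining $U$ are strict, there is $g\in C_c^\infty(\mathbb R)$ with $g(y_i)=w_i$ and $|g'|\le\varepsilon$. Take any $\psi\in C_c^\infty(\mathbb R)$ with $\psi\ge0$ and $|\psi'|\le\varepsilon$. Fix a smooth $\chi:\mathbb R\to[0,1]$, with compact support in $(0,\infty)$ and equal to one near $1$. Define
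$$F(y,r)=\chi(r/R)\Big(g(y),\ \psi(y)-\frac{yg(y)}r\Big),$$
with $F=0$ for $r\le0$. This field is smooth and compactly supported, and
$$\langle F(y,r),(y,r)\rangle=\chi(r/R)\,r\,\psi(y)\ge0 .$$
Its Lipschitz constant is at most $2\varepsilon+O(1/R)$, which is below $\nu$ for large $R$.

Start from $x^0=(0,R)$. The field is bounded uniformly for large $R$, so every stage has second coordinate $R+O(1)$, where the cutoff equals one. By induction, stage $i$ has first coordinate $y_i$, and $f_i=(w_i,\psi(y_i)+O(1/R))$. We apply Lemma 1 with two choices of $\psi$ and let $R\to\infty$.

- If $\psi=0$, then $\|x^1\|^2-\|x^0\|^2=-w^\top Mw+O(R^{-2})$. Hence $w^\top Mw\ge0$.
- If $\psi(y_i)>0$ and $\psi(y_j)=0$ for $j\ne i$, then $\|x^1\|^2-\|x^0\|^2=-2Rb_i\psi(y_i)+O(1)$. Hence $b_i\ge0$.

*Step 4: $M\mathbf 1=Mc=0$.* The order conditions give
$$\mathbf 1^\top M\mathbf 1=2\cdot\tfrac12-1=0,\quad \mathbf 1^\top Mc=\tfrac16+\tfrac13-\tfrac12=0,\quad c^\top Mc=2\cdot\tfrac18-\tfrac14=0 .$$
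So $z=\mathbf 1+\tau c$ satisfies $z^\top Mz=0$. Let $\tau\ge0$ be so small that $z$ satisfies the strict inequality defining $U$ for all pairs with $c_i\ne c_j$.

For $w\in U$, we claim that $z+\eta w\in U$ for all small $\eta\neq0$. Consider a pair $i\ne j$.

- If $c_i\ne c_j$, the strict inequality for $z$ persists.
- If $c_i=c_j$ and $(Az)_i\ne(Az)_j$, then $z_i=z_j$, so again $z$ satisfies a strict inequality, which persists.
- If $c_i=c_j$ and $(Az)_i=(Az)_j$, the required inequality is the one for $w$, multiplied by $|\eta|$.

By Step 3, $2\eta\,w^\top Mz+\eta^2w^\top Mw\ge0$ for small $\eta$ of both signs. Thus $w^\top Mz=0$ on the nonempty open set $U$, and $Mz=0$. Using two values of $\tau$, we get $M\mathbf 1=Mc=0$.

*Step 5: contradiction.* By the conditions of order five,
$$\sum_ib_i\big((Ac)_i-\tfrac12c_i^2\big)^2=\tfrac1{20}-\tfrac1{10}+\tfrac1{20}=0 .$$
Since $b\ge0$, we have $b_j(Ac)_j=\frac12b_jc_j^2$ for all $j$. The equations $M\mathbf 1=0$ and $Mc=0$ then read
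$$\sum_{i>j}b_ia_{ij}=b_j(1-c_j),\qquad\sum_{i>j}b_ic_ia_{ij}=\tfrac12b_j(1-c_j^2).$$
Subtracting them gives
$$\sum_{i>j}b_i(1-c_i)a_{ij}=\tfrac12b_j(1-c_j)^2 .$$
As $\sum_jb_j(1-c_j)=\frac12$, there is a largest $j$ with $b_j(1-c_j)\ne0$. For this $j$, the left-hand side vanishes and the right-hand side does not. ∎

## Appendix D: Proof of Theorem 3

In this appendix, $C$ denotes constants that depend only on $m$ and $\delta$. We first prove stability in the presence of defects.

**Lemma 3.** *Let Assumptions 1 and 3 hold and let $n\ge5m$. Suppose that (6a) holds for $m\le k\le n-m$ with a term $\xi_k$ added on the right, and that (6b) holds for $4m\le k<n$ with a term $\eta_k$ added on the right. Let $\|\xi_k\|\le\xi$, $\|\eta_k\|\le\eta$, $\varepsilon=\eta+hL\xi$ and $R_j=\max_{k\le j}\|\bar x^k\|$. There is $\nu>0$, depending only on $m$ and $\delta$, such that $hL\le\nu$ implies*
$$R_n\le C(R_{4m}+\xi+n\varepsilon).$$
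*If $\xi=\eta=0$, then $R_n\le(1+ChL)R_{4m}$.*

*Proof.* Take $\nu\le\min\{1,4^{-m}/(2\gamma)\}$ and set $R=R_n+\xi$. For $k\le n$ we have $\|\bar f_k\|\le LR$. For $m\le k\le n-m$ we have $\|x^k\|\le2R$, and so $\|f_k\|\le2LR$.

*Step 1: reduction to an Euler step.* For $4m\le k\le n-m$, define
$$u^k=\bar x^k-h\sum_{j=1}^{3m}T_jf_{k-j}.$$
Since $T_j=W_j+T_{j+1}$ and $T_0=1$, we have $u^{k+1}=u^k-hf_k+\eta_k$ for $4m\le k<n-m$. We expand the square and substitute $\bar x^k=x^k+\gamma h(S\bar f)_k-\xi_k$. Using $\langle f_k,x^k\rangle\ge0$, we obtain
$$\|u^{k+1}\|^2-\|u^k\|^2\le h^2\big(\Phi_k-2\gamma\langle f_k,(S\bar f)_k\rangle\big)+C\varepsilon(R+\varepsilon), \tag{10}$$
where
$$\Phi_k=\|f_k\|^2+2\sum_{j=1}^{3m}T_j\langle f_k,f_{k-j}\rangle .$$

*Step 2: telescoping terms.* Call *local* a linear combination of inner products among
$$f_{k-3m},\dots,f_k,\qquad\bar f_{k-m},\dots,\bar f_{k+m},$$
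with coefficients depending only on $m$ and $\delta$. Write $P_k\simeq P_k'$ if $P_k=P_k'+Q_{k+1}-Q_k$ for a local $Q_k$. Write $P_k\preceq P'_k$ for the same relation with $\le$.

Shifting both indices of an inner product by the same amount, within the above windows, preserves its class under $\simeq$. Hence a local combination of the products $\langle f_i,f_j\rangle$ is determined up to $\simeq$ by its symbol, obtained by replacing $\langle f_i,f_j\rangle$ with $\cos((i-j)\theta)$.

Let $d_k=\nabla^mf_k$ and $\bar d_k=\nabla^m\bar f_k$. The symbol of $\langle d_k,d_{k-j}\rangle$ is $(2-2\cos\theta)^m\cos j\theta$. By (7) and Young's inequality,
$$\Phi_k\simeq\sum_{j=0}^{2m}\pi_j\langle d_k,d_{k-j}\rangle\preceq\Gamma_m\|d_k\|^2 .$$
Next, $(S\bar f)_k=\sum_{j=0}^m(-1)^j\binom mj\bar d_{k+j}$ and $\langle f_k,\bar d_{k+j}\rangle\simeq\langle f_{k-j},\bar d_k\rangle$. Therefore $\langle f_k,(S\bar f)_k\rangle\simeq\langle d_k,\bar d_k\rangle$. By (3) and Assumption 3,
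$$\Phi_k-2\gamma\langle f_k,(S\bar f)_k\rangle\preceq\gamma\big(\|d_k-\bar d_k\|^2-\|\bar d_k\|^2\big). \tag{11}$$

*Step 3: Lipschitz continuity.* The Cauchy–Schwarz inequality gives $\|\sum_j\pm\binom mja_j\|^2\le2^m\sum_j\binom mj\|a_j\|^2$. Hence
$$\|d_k-\bar d_k\|^2\preceq4^m\|f_k-\bar f_k\|^2,\qquad\|(S\bar f)_k\|^2\preceq4^m\|\bar d_k\|^2 .$$
Moreover, $\|f_k-\bar f_k\|\le\gamma hL\|(S\bar f)_k\|+L\xi$. By the choice of $\nu$,
$$4^m\|f_k-\bar f_k\|^2\le4^{-m}\|(S\bar f)_k\|^2+CL^2\xi^2 .$$
Together, these bounds give $\|d_k-\bar d_k\|^2\preceq\|\bar d_k\|^2+CL^2\xi^2$. We insert this in (11) and (10), and use $hL\xi\le\varepsilon$. It follows that, for some local $Q_k$, the energy $E_k=\|u^k\|^2-h^2Q_k$ satisfies
$$E_{k+1}\le E_k+C\varepsilon(R+\varepsilon),\qquad 4m\le k<n-m. \tag{12}$$

*Step 4: from the energy to the norm.* For $4m\le k\le n-m$, we have $|h^2Q_k|\le C(hLR)^2$ and $\|u^k-\bar x^k\|\le ChLR$. Summing (12) and taking square roots gives
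$$\|\bar x^k\|\le R_{4m}+ChLR+C\sqrt{n\varepsilon(R+\varepsilon)}$$
for these $k$. Each of the last $m$ steps moves $\bar x^k$ by at most $ChLR+\varepsilon$. Hence, for a constant $C_1$ depending only on $m$ and $\delta$,
$$R_n\le R_{4m}+C_1hLR+C_1\sqrt{n\varepsilon(R+\varepsilon)} .$$
Decrease $\nu$ so that $C_1\nu\le1/2$. Without defects, $R=R_n$ and we get $R_n\le(1+2C_1hL)R_{4m}$. In general, the last term is at most $R/4+Cn\varepsilon$ by Young's inequality, which gives the first claim. ∎

*Proof of Theorem 3.* Statement 1 is Lemma 3 without defects, as $n\to\infty$.

For a solution $y$ of (1), define
$$\tilde F(t,e)=F(t,y(t)+e)-F(t,y(t)).$$
The errors $x^k-y(t_k)$ and $\bar x^k-y(t_k)$ satisfy (6a) and (6b) for the field $\tilde F$, with the defects
$$\xi_k=\gamma h(S\dot y)_k,\qquad \eta_k=h\sum_jW_j\dot y(t_{k-j})-\int_{t_k}^{t_{k+1}}\dot y(t)\,dt,$$
where $S$ acts on the sequence $(\dot y(t_k))_k$. Since $S$ is a difference of order $2m$, we have $\|\xi_k\|\le\gamma h^pY_p$. By (5) and Taylor's formula, $\|\eta_k\|\le Ch^{p+1}Y_{p+1}$.

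For any Lipschitz field and $hL\le1$, the largest error $e_k=\max_{j\le k}\|\bar x^j-y(t_j)\|$ thus obeys
$$e_{k+1}\le(1+ChL)e_k+Ch^{p+1}(LY_p+Y_{p+1}),\qquad k\ge4m.$$
By Gronwall's inequality, the scheme has order $p$. If $F$ is monotone, then $\tilde F$ satisfies Assumption 1 on $[0,t_n]$, and Lemma 3 gives statement 2. ∎

## Appendix E: Proof of Theorem 4

Take $h=1$, identify $\mathbb R^4$ with $\mathbb C^2$, and write the method as
$$\sum_j\alpha_jx^{k+j}=-\sum_j\beta_jF(x^{k+j}).$$
Let $\rho(z)=\sum_j\alpha_jz^j$ and $\sigma(z)=\sum_j\beta_jz^j$, with $\deg\sigma<\deg\rho$. If $\sigma(1)=0$, consistency makes $1$ a double root of $\rho$, and $F=0$ has unbounded iterates. Otherwise, order two means that the rational function $\mu=\rho/\sigma$ satisfies
$$\mu(z)=\log z+O(|z-1|^3). \tag{13}$$

*Step 1: a frequency that creates energy.* Suppose that $\operatorname{Re}\mu(z)\le0$ and $|\mu(z)|\le\nu$ for some $|z|>1$. Then the field $F(x)=-\mu(z)x$ has the unbounded orbit $(z^k,0)$, and we are done.

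Assume that there is no such $z$. Then $G=1/\mu$ is holomorphic and nonconstant on $\{|z|>1\}$ and vanishes at infinity. Moreover, $|G|<1/\nu$ at every point of this region where $\operatorname{Re}G<0$.

The harmonic function $\operatorname{Re}G$ has mean zero on the circle $|z|=2$ and is not identically zero there. So its minimum on this circle is some $-\kappa<0$. By the minimum principle, each circle $|z|=r\in(1,2)$ contains a point where $\operatorname{Re}G\le-\kappa$, and there $|G|<1/\nu$. Letting $r\downarrow1$, we find $z_0$ with $|z_0|=1$ such that $G(z_0)$ is finite and $\operatorname{Re}G(z_0)\le-\kappa$. Thus, near $z_0$, $\mu$ is bounded and $\operatorname{Re}\mu\le-\kappa'$ for some $\kappa'>0$.

*Step 2: an unbounded orbit.* Let $\varepsilon\in(0,1)$ and $\omega=2\pi/N$, with $N$ a large integer. Below, $C$ is independent of $\varepsilon$ and $N$. Choose $\theta\in\omega\mathbb Z$ with $|e^{\mathrm i\theta}-z_0|\le\omega$. Set $r=1+\omega^3$, $z_1=re^{\mathrm i\omega}$, $z_2=re^{\mathrm i\theta}$ and
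$$x^k=(z_1^k,\ \varepsilon\omega z_2^k),\qquad f_k=-\big(\mu(z_1)z_1^k,\ \varepsilon\omega\mu(z_2)z_2^k\big).$$
These sequences satisfy the recursion with $f_k$ in place of $F(x^k)$, and $\|x^k\|\to\infty$. By (13), $\mu(z_1)=\mathrm i\omega+O(\omega^3)$. Hence $\|f_k\|\le C\omega\|x^k\|$ and
$$\langle f_k,x^k\rangle\ge r^{2k}(\kappa'\varepsilon^2\omega^2-C\omega^3).$$

Let $j<k$. If $N$ divides $k-j$, then $(x^j,f_j)=r^{j-k}(x^k,f_k)$, so $\|f_k-f_j\|\le C\omega\|x^k-x^j\|$. Otherwise $|z_1^k-z_1^j|\ge r^k\sin\omega$, and
$$\|f_k-f_j\|\le C\omega|z_1^k-z_1^j|+C\varepsilon\omega r^k\le C(\omega+\varepsilon)\|x^k-x^j\| .$$
We now fix $\varepsilon$ small and then $N$ large. The map defined by $x^k\mapsto f_k$ and $0\mapsto0$ is then $\nu/5$-Lipschitz, and $\langle f_k,x^k\rangle\ge0$ for all $k$.

*Step 3: extension.* By Kirszbraun's theorem, this map has a $\nu/5$-Lipschitz extension $F_0$ to $\mathbb R^4$. For a unit vector $e$, let $\Pi_e$ be the projection onto the half-space $\{w:\langle w,e\rangle\ge0\}$. With $\hat x=x/\|x\|$, define $F(x)=\Pi_{\hat x}F_0(x)$ and $F(0)=0$. This field is semibounded and $F(x^k)=f_k$.

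Each $\Pi_e$ is nonexpansive, and $\|\Pi_ew-\Pi_{e'}w\|\le2\|w\|\|e-e'\|$. Also, $\|y\|\|\hat x-\hat y\|\le2\|x-y\|$. Hence, for $x,y\neq0$,
$$\|F(x)-F(y)\|\le\tfrac\nu5\|x-y\|+2\|F_0(y)\|\|\hat x-\hat y\|\le\nu\|x-y\| .$$
The case $y=0$ follows from $\|F(x)\|\le\|F_0(x)\|$. ∎
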